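# Sharp limits to the two Lipschitz conditions in extragradient subgradient methods for bilevel equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yuying, Dinh, Kim and Plubtieng proved strong convergence of two algorithms for bilevel equilibrium problems. We determine how far their two global Lipschitz conditions can be relaxed when the algorithms and the other assumptions on the bifunctions are kept.

For upper-level steps of order $n^{-a}$, the upper-level condition can be replaced by the growth bound $\kappa\|x\|(\log\|x\|)^{p}$ on the diagonal subgradients. Here $p=a/(2-2a)$ for $0<a\le 1/2$ and $p=a$ for $1/2<a\le1$. We compute the critical constant $\kappa^*$ of each algorithm. Convergence holds for $\kappa<\kappa^*$, and for each $\kappa>\kappa^*$ there are admissible parameters and a planar problem for which the iterates tend to infinity.

In the first algorithm, the lower-level condition may fail outside the feasible set by an error $\delta(t)$ at distance $t$. For continuous nondecreasing $\delta$ of at most quadratic growth with $\delta(0)=0$, convergence holds for all problems and admissible parameters if and only if $\delta(t)=o(t)$ as $t\to0$. For operators that are Lipschitz on the feasible set, the critical Hölder exponent outside it is $1/2$.

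**MSC:** 47J25; 65K10; 65K15; 90C33

**Keywords:** Bilevel equilibrium problems; Extragradient subgradient methods; Superlinear growth; Lipschitz-type condition; Counterexamples

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $f,g:H\times H\to\mathbb R$ vanish on the diagonal. We assume that the set
$$\Omega=\{x\in C: g(x,y)\ge0\ \ \forall y\in C\}$$
is nonempty. The bilevel equilibrium problem is to find $x^*\in\Omega$ with
$$f(x^*,y)\ge0\quad\forall y\in\Omega. \tag{1}$$

Moudafi [12] studied a proximal method for the monotone case. Yuying, Dinh, Kim and Plubtieng [18] treated strongly monotone $f$ and pseudomonotone $g$. Their two algorithms follow an extragradient step for $g$, as in Tran et al. [15], by an explicit step for $f$, as in Yamada's hybrid steepest descent method [17].

Both convergence theorems of [18] require the diagonal subdifferential of $f$ to be Lipschitz on all of $H$. The first also requires Mastroeni's Lipschitz-type inequality [11] for $g$ on all of $H$, because the iterates leave $C$. The single-level method of [15] needs that inequality only on $C$.

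Global Lipschitz continuity is still assumed for the explicitly evaluated operators in recent anchored and hierarchical methods [2, 3]. It can be avoided by adapting the steps to the problem:

- Bruck [4] and He and Xu [8] use bounds on a region that contains the iterates.
- Santos and Scheimberg [13] normalize the subgradients.
- Adaptive and backtracking extragradient steps are studied in [5, 14].

It is also well known that superlinear polynomial growth can destabilize explicit schemes with prescribed steps [9]. We know of no earlier work that locates the boundary between convergence and divergence for the prescribed steps used in [18].

In this paper we locate that boundary at both levels. First, for upper-level steps asymptotic to $\gamma n^{-a}$, we find the critical growth of the upper-level subgradients, including the constant (Theorems 3.1 and 3.2). The constant depends on the averaging parameter of the first algorithm. This dependence comes from the interaction of the two levels: a lower-level step that never increases the distance to the solution can still amplify the upper-level instability. For $a<1/2$ the critical exponent is strictly smaller than it is when the upper level is a minimization problem (Theorem 3.3).

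Second, we find how large an error the Lipschitz-type inequality may have outside $C$ (Theorems 4.1 and 4.2). In particular, the first theorem of [18] becomes false if this inequality is assumed only on $C$, even when the lower level is the minimization of a convex $C^1$ function over a half-plane.

## 2 Preliminaries

We write $P_C$ for the metric projection, $d_C$ for the distance to $C$, $B$ for the closed unit ball, and $t^+=\max\{t,0\}$. The diagonal subdifferential $\partial_2f(x,x)$ is the subdifferential of $f(x,\cdot)$ at $x$. The hypotheses of [18] are as follows.

**Condition A**

- (A1) Each $f(x,\cdot)$ is convex, lower semicontinuous and subdifferentiable on $H$.
- (A2) Each $f(\cdot,y)$ is weakly upper semicontinuous.
- (A3) For some $\beta>0$, $f(x,y)+f(y,x)\le-\beta\|x-y\|^2$ for all $x,y\in H$.
- (A4) For some $L>0$, $\|w-v\|\le L\|x-y\|$ for all $x,y\in H$, $w\in\partial_2f(x,x)$ and $v\in\partial_2f(y,y)$.
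- (A5) The map $x\mapsto\partial_2f(x,x)$ is bounded on bounded sets.

**Condition B**

- (B1), (B2) The bifunction $g$ has the properties (A1) and (A2), respectively.
- (B3) $g(x,\bar x)\le0$ for all $x\in C$ and $\bar x\in\Omega$.
- (B4) For some $L_1,L_2>0$ and all $x,y,z\in H$,
$$g(x,z)-g(x,y)-g(y,z)\le L_1\|x-y\|^2+L_2\|y-z\|^2 .$$
- (B5) $g$ is jointly sequentially weakly continuous.

We call (A1)–(A3), (A5) and (B1)–(B3) the *basic conditions*. Given a nondecreasing $\delta:[0,\infty)\to[0,\infty)$ with $\delta(0)=0$, we also consider:

- (B4$_\delta$) For all $x\in H$ and $y,z\in C$,
$$g(x,z)-g(x,y)-g(y,z)\le L_1\|x-y\|^2+L_2\|y-z\|^2+\delta(d_C(x)).$$

The additive error is in the spirit of the inexact oracles of [6].

If $g(x,y)=\langle F(x),y-x\rangle$, then the left side of (B4) equals $\langle F(x)-F(y),z-y\rangle$. Thus a $K$-Lipschitz $F$ gives (B4) with $L_1=L_2=K/2$.

We now recall the algorithms of [18]. In both, $\mu>0$, $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0<\underline\lambda\le\lambda_n\le\overline\lambda$. We put $\tau_n=\mu\alpha_n$ and
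$$y_n=\arg\min_{y\in C}\Big\{\lambda_ng(x_n,y)+\tfrac12\|y-x_n\|^2\Big\}.$$

**Algorithm 1** Take $x_0\in H$, $0\le\eta_n\le1-\alpha_n$ with $\eta_n\to\eta<1$, and $\overline\lambda<\min\{\frac1{2L_1},\frac1{2L_2}\}$.

Step 1. Compute $y_n$ and $z_n=\arg\min_{y\in C}\{\lambda_ng(y_n,y)+\frac12\|y-x_n\|^2\}$.

Step 2. Take $w_n\in\partial_2f(z_n,z_n)$ and set $x_{n+1}=\eta_nx_n+(1-\eta_n)z_n-\tau_nw_n$.

**Algorithm 2** Take $x_0\in C$, $\rho\in(0,2)$, $\gamma_0\in(0,1)$, and $\xi_n$ in a compact subset of $(0,2)$.

Step 1. Compute $y_n$. If $y_n=x_n$, put $u_n=x_n$, $t_n=0$, $\sigma_n=0$ and go to Step 3.

Step 2. Let $z_n=x_n+\gamma_0^m(y_n-x_n)$, where $m\ge1$ is the least integer for which
$$g(z_n,x_n)-g(z_n,y_n)\ge\frac{\rho}{2\lambda_n}\|x_n-y_n\|^2 .$$
Take a subgradient $t_n$ of $g(z_n,\cdot)$ at $x_n$. Put $\sigma_n=g(z_n,x_n)/\|t_n\|^2$ and $u_n=P_C(x_n-\xi_n\sigma_nt_n)$.

Step 3. Take $w_n\in\partial_2f(u_n,u_n)$ and set $x_{n+1}=P_C(u_n-\tau_nw_n)$.

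Parameters as above are called *admissible*. The further restrictions $\mu<2\beta/L^2$ and, for Algorithm 2, $\sum\alpha_n^2<\infty$ are imposed in [18]. We do not need them.

**Lemma 2.1** *Under the basic conditions, problem (1) has a unique solution $x^*$. There is $v\in\partial_2f(x^*,x^*)$ such that $\langle v,z-x^*\rangle\ge0$ for all $z\in\Omega$, and*
$$\langle w,u-x^*\rangle\ge\beta\|u-x^*\|^2+\langle v,u-x^*\rangle\quad\forall u\in H,\ w\in\partial_2f(u,u). \tag{2}$$

*Proof* The set $\Omega$ is closed and convex [18, Lemma 2.2]. Fix $y\in\Omega$ and $w\in\partial_2f(y,y)$, and put $R=\|w\|/\beta$. By (A3), $f(x,y)<0$ whenever $\|x-y\|>R$.

Ky Fan's inequality [7], in the weak topology, gives an equilibrium $x^*$ of $f$ on $\Omega\cap(y+(R+1)B)$. This point lies in $y+RB$, so it solves (1) by convexity. The vector $v$ comes from the optimality condition for minimizing $f(x^*,\cdot)$ over $\Omega$. Uniqueness and (2) follow from (A3). □

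The next lemma is a standard variant of those of Xu [16] and Maingé [10].

**Lemma 2.2** *Let $U_n,e_n\ge0$, $0<c_n\to0$ and $\sum c_n=\infty$, and let $\{b_n\}$ be bounded. Suppose that*
$$U_{n+1}\le(1-c_n)U_n+c_nb_n-e_n$$
*for all large $n$. If $\varepsilon\ge0$ and $\limsup b_{n_k}\le\varepsilon$ whenever $e_{n_k}\to0$, then $\limsup U_n\le\varepsilon$.*

*Proof* Put $b_n'=b_n-e_n/c_n$. Along any subsequence on which $b'_n$ is bounded below, $e_n\to0$. Hence $\limsup b_n'\le\varepsilon$. For large $n$,
$$(U_{n+1}-\varepsilon)^+\le(1-c_n)(U_n-\varepsilon)^++c_n(b'_n-\varepsilon)^+ .$$
Since $(b_n'-\varepsilon)^+\to0$ and $\sum c_n=\infty$, we get $(U_n-\varepsilon)^+\to0$. □

**Lemma 2.3** ([18, Lemma 4.1 and Steps 1 and 3 in the proof of Theorem 4.4]) *Let $g$ satisfy (B1)–(B3) and (B5). Then Steps 1 and 2 of Algorithm 2 are well defined, and*
$$\|u_n-z\|^2\le\|x_n-z\|^2-\xi_n(2-\xi_n)\sigma_n^2\|t_n\|^2\quad\forall z\in\Omega .$$
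*If $\{x_n\}$ is bounded, $x_{n_k}\rightharpoonup\bar x$ and $\sigma_{n_k}\|t_{n_k}\|\to0$, then $\bar x\in\Omega$.*

The cited arguments involve neither $f$ nor $\{\alpha_n\}$.

To treat the two algorithms together, put $r_n=\|x_n-x^*\|$ and $d_n=d_C(x_n)$. For Algorithm 2 put $\eta_n=\eta=0$, $\delta=0$ and $E_n=\xi_n(2-\xi_n)\sigma_n^2\|t_n\|^2$. For Algorithm 1 put $u_n=z_n$ and
$$E_n=(1-2\overline\lambda\max\{L_1,L_2\})\big(\|x_n-y_n\|^2+\|y_n-z_n\|^2\big).$$

**Lemma 2.4** *Assume the basic conditions, together with (B4$_\delta$) for Algorithm 1 or (B5) for Algorithm 2. Then*
$$\|u_n-x^*\|^2\le r_n^2-E_n+2\overline\lambda\,\delta(d_n), \tag{3}$$
$$r_{n+1}\le\eta_nr_n+\|(1-\eta_n)(u_n-x^*)-\tau_nw_n\|,\qquad d_{n+1}\le\eta_nd_n+\tau_n\|w_n\|, \tag{4}$$
$$r_{n+1}^2\le\eta_nr_n^2+(1-\eta_n-2\beta\tau_n)\|u_n-x^*\|^2-2\tau_n\langle v,u_n-x^*\rangle+\frac{\tau_n^2\|w_n\|^2}{1-\eta_n}. \tag{5}$$
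*If $\delta(t)=o(t)$ as $t\to0$ and $\{x_n\}$ is bounded, then $x_n\to x^*$.*

*Proof* Step 1: The three estimates.

For Algorithm 2, (3) is Lemma 2.3. For Algorithm 1, the optimality conditions give, for every $y\in C$,
$$\begin{aligned}\lambda_n\{g(x_n,y)-g(x_n,y_n)\}&\ge\langle x_n-y_n,y-y_n\rangle,\\ \lambda_n\{g(y_n,y)-g(y_n,z_n)\}&\ge\langle x_n-z_n,y-z_n\rangle.\end{aligned} \tag{6}$$
Take $y=z_n$ in the first line and $y=x^*$ in the second. Adding them and using (B3), we obtain
$$\|z_n-x^*\|^2-r_n^2+\|x_n-y_n\|^2+\|y_n-z_n\|^2\le2\lambda_n\{g(x_n,z_n)-g(x_n,y_n)-g(y_n,z_n)\}.$$
Now (B4$_\delta$) gives (3).

The estimates (4) follow from the triangle inequality, the nonexpansiveness of $P_C$ and the convexity of $d_C$. Squaring the first of them, and using the convexity of the square and (2), gives (5).

From now on, let $\{x_n\}$ be bounded and $\delta(t)=o(t)$. By (3) and (A5), $\{u_n\}$ is bounded and $\|w_n\|\le M$ for some $M$. Then (4) gives $d_n\to0$.

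Step 2: If $E_n\to0$ and $u_n\rightharpoonup\bar x$ along a subsequence, then $\bar x\in\Omega$.

For Algorithm 2 this follows from Lemma 2.3, since $\|u_n-x_n\|\le2\sigma_n\|t_n\|$.

For Algorithm 1 we have $y_n\rightharpoonup\bar x\in C$ along the subsequence. Fix $y\in C$ and $t\in(0,1)$, and apply the first line of (6) at the point $y_n+t(y-y_n)$. By (B4$_\delta$) and the convexity of $g(y_n,\cdot)$,
$$t\,g(y_n,y)+L_2t^2\|y-y_n\|^2\ge-o(1)$$
along the subsequence. Divide by $t$, use (B2), and let $t\to0$. This gives $g(\bar x,y)\ge0$.

Step 3: Strong convergence.

Fix $\varepsilon>0$ and put $U_n=r_n^2+\varepsilon d_n$. Since $d_n\to0$ and $\delta(t)=o(t)$, for large $n$ we have
$$2\overline\lambda\delta(d_n)+\varepsilon\eta_nd_n\le(1-2\beta\tau_n)\varepsilon d_n .$$
Therefore (3)–(5) yield
$$U_{n+1}\le(1-2\beta\tau_n)U_n+\tau_n\{\varepsilon M-2\langle v,u_n-x^*\rangle+O(\tau_n)\}-(1-\eta_n-2\beta\tau_n)E_n .$$
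By Step 2 and Lemmas 2.1 and 2.2, $\limsup r_n^2\le\varepsilon M/(2\beta)$. Let $\varepsilon\to0$. □

## 3 The critical growth at the upper level

In this section we assume that
$$n^a\tau_n\to\gamma\quad\text{for some }a\in(0,1]\text{ and }\gamma>0. \tag{7}$$
Define
$$p=\begin{cases}\dfrac a{2(1-a)},&a\le\frac12,\\[6pt] a,&a>\frac12,\end{cases}\qquad
\Phi_\eta(c)=\begin{cases}2(1-\eta)\{(1-a)c+\beta\gamma\},&a\le\frac12,\\[2pt] (e^c-\eta)^2-(1-\eta)^2,&a>\frac12,\end{cases}$$
and
$$\kappa^*(\eta)=\frac1\gamma\inf_{c>0}\frac{\sqrt{\Phi_\eta(c)}}{c^{p}}>0. \tag{8}$$
The growth constant of $f$ is
$$\kappa(f)=\limsup_{\|x\|\to\infty}\ \sup_{w\in\partial_2f(x,x)}\frac{\|w\|}{\|x\|(\log\|x\|)^p}.$$
Condition (A4) implies $\kappa(f)=0$. A bound on $\kappa(f)$ does not require the diagonal subdifferential to be continuous or single-valued.

**Theorem 3.1** *Assume the basic conditions and (7), together with (B4) for Algorithm 1 or (B5) for Algorithm 2. If $\kappa(f)<\kappa^*(\eta)$, where $\eta=0$ for Algorithm 2, then $\{x_n\}$ converges strongly to $x^*$ from every starting point.*

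*Proof* By Lemma 2.4 with $\delta=0$, it suffices to show that $\{x_n\}$ is bounded.

Step 1: Reduction to a scalar recursion.

Choose $k$ and $\zeta\in(0,1)$ with $\kappa(f)<k<\zeta\kappa^*(\eta)$. By (A5), there is $\bar R>1$ such that $\|v\|\le(1-\zeta)\beta\bar R$ and
$$\|w\|\le kR(\log R)^p\quad\text{whenever }R\ge\bar R,\ \|u-x^*\|\le R,\ w\in\partial_2f(u,u).$$
Put
$$R_n=\max\{r_n,\bar R\},\qquad s_n=\log R_n,\qquad \bar s=\log\bar R,\qquad \theta_n=k\tau_ns_n^p .$$
By (3), $\|u_n-x^*\|\le R_n$. Once $2\beta\tau_n\le1-\eta_n$, inequality (2) gives
$$\|(1-\eta_n)(u_n-x^*)-\tau_nw_n\|^2\le R_n^2\{(1-\eta_n)^2-2(1-\eta_n)\zeta\beta\tau_n+\theta_n^2\}.$$
By (4), $s_{n+1}\le\max\{\bar s,s_n+\Delta_n\}$, where
$$\Delta_n=\log\Big(\eta_n+\sqrt{(1-\eta_n)^2-2(1-\eta_n)\zeta\beta\tau_n+\theta_n^2}\Big)\le-\zeta\beta\tau_n+\frac{\theta_n^2}{2(1-\eta_n)}. \tag{9}$$

Step 2: The sequence $\{s_n\}$ is bounded.

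Case 1: $a\le1/2$. Here $2p(1-a)=a$. Applying (8) with $c=s_n/n^{1-a}$, we get, for large $n$,
$$\frac{\theta_n^2}{2(1-\eta_n)}\le\zeta^2\Big\{(1-a)\frac{s_n}n+\beta\gamma n^{-a}\Big\}.$$
Put $b=\zeta^2(1-a)$. Since $\zeta^2<\zeta$, there is $\varepsilon>0$ such that, for large $n$,
$$s_{n+1}\le\max\{\bar s,(1+b/n)s_n-\varepsilon n^{-a}\}. \tag{10}$$

Suppose that $s_n>\bar s$ for all large $n$, and let $\Pi_n=\prod_{1\le j<n}(1+b/j)=O(n^b)$. Then
$$\frac{s_{n+1}}{\Pi_{n+1}}\le\frac{s_n}{\Pi_n}-\frac{\varepsilon n^{-a}}{\Pi_{n+1}} .$$
Since $a+b<1$, this forces $s_n/\Pi_n\to-\infty$, which is impossible. Thus $s_n=\bar s$ for arbitrarily large $n$. For large $n$ we also have $b\bar s/n\le\varepsilon n^{-a}$. So (10) shows that $\{s_n\}$ is eventually equal to $\bar s$.

Case 2: $a>1/2$. Since $\Phi_\eta(c)=(e^c-1)(e^c+1-2\eta)$, the ratio $\Phi_{\eta_n}/\Phi_\eta$ tends to $1$ uniformly. Also $k<\zeta^a\kappa^*(\eta)$. Hence (8) gives $\theta_n^2\le\Phi_{\eta_n}(\zeta s_n/n)$ for large $n$.

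By the definition of $\Delta_n$, this implies $s_{n+1}\le(1+\zeta/n)s_n$, and so $s_n=O(n^\zeta)$. Returning to the inequality in (9), we find
$$s_{n+1}\le s_n\big(1+O(n^{-2a}s_n^{2a-1})\big)=s_n\big(1+O(n^{-1-(1-\zeta)(2a-1)})\big).$$
The last error term is summable, so $\{s_n\}$ is bounded. □

The next theorem shows that neither $p$ nor $\kappa^*(\eta)$ can be increased. Part (i) settles Algorithm 2 and the case $\eta=0$ of Algorithm 1. Part (ii) settles Algorithm 1 for every $\eta$.

**Theorem 3.2** *Let $H=\mathbb R^2$ and $\beta>0$, and let $\mu$, $\{\alpha_n\}$, $\{\eta_n\}$ be admissible and satisfy (7).*

(i) *Let $\kappa>\kappa^*(0)$. There is a real-analytic $\beta$-strongly monotone map $G$, with Lipschitz constant at most $\kappa(\log R)^p$ on $RB$ for all large $R$, that has the following property. For $f(x,y)=\langle G(x),y-x\rangle$, $g=0$ and $C=H$, both algorithms satisfy $\|x_n\|\to\infty$ whenever $\|x_0\|$ is large enough.*

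(ii) *Let $\kappa>\kappa^*(\eta)$ and $\lambda>0$. There is a problem satisfying the basic conditions, Condition B, $\kappa(f)<\kappa$ and $\lambda<\min\{\frac1{2L_1},\frac1{2L_2}\}$ that has the following property. For some $n_0$ and some starting point, Algorithm 1 with the parameters $\alpha_{n+n_0}$, $\eta_{n+n_0}$ and $\lambda_n=\lambda$ satisfies $\|x_n\|\to\infty$.*

The shifted parameters in (ii) are admissible and have the same $a$, $\gamma$ and $\eta$.

*Proof* Identify $\mathbb R^2$ with $\mathbb C$. In every example $f(x,y)=\langle G(x),y-x\rangle$, where $G$ is continuous and $\beta$-strongly monotone. Hence (A1)–(A3) and (A5) hold. In part (ii) we take $g(x,y)=\lambda^{-1}\langle F(x),y-x\rangle$, where $F$ has Lipschitz constant less than $1$. This gives (B1), (B2), (B4), (B5) and the bound on $\lambda$. In part (ii) we number the iterates from $n_0$.

Step 1: Proof of (i).

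For $k>0$ and $M\ge e$, define
$$G(x)=(b+i\ell(x))x,\qquad \ell(x)=k\Big(\tfrac12\log(M^2+|x|^2)\Big)^p,\qquad b=\beta+kp(\log M)^{p-1}. \tag{11}$$
Since $|x|\,\|\nabla\ell(x)\|\le b-\beta$, the symmetric part of $DG$ is at least $\beta I$, and $\|DG(x)\|\le\ell(x)+2b$. Moreover $\kappa(f)=k$.

Take $\kappa^*(0)<k<\kappa$. For $g=0$ and $C=H$, both algorithms reduce to $x_{n+1}=x_n-\tau_nG(x_n)$. With $s_n=\log|x_n|>0$, we have
$$s_{n+1}-s_n\ge\tfrac12\log\{(1-b\tau_n)^2+k^2\tau_n^2s_n^{2p}\}. \tag{12}$$

If $a>1/2$, choose $c$ with $k^2\gamma^2c^{2a}>e^{2c}-1$. For large $n$, (12) shows that $s_n\ge cn$ implies $s_{n+1}\ge c(n+1)$.

If $a\le1/2$, choose $c$ and then $M$ so that $\frac12k^2\gamma^2c^{2p}-b\gamma>(1-a)c$. For large $n$, (12) shows that $s_n\ge cn^{1-a}$ implies
$$s_{n+1}\ge s_n+(1-a)cn^{-a}\ge c(n+1)^{1-a}.$$

In both cases the implication holds from some index $N$ on. If $s_0$ is large enough, (12) gives $s_N\ge s_0$, and the induction can start at $N$. Thus $s_n\to\infty$.

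Step 2: Proof of (ii) for $a>1/2$.

We make the lower-level step rotate the iterate with almost no loss of norm. The upper-level step then returns it to its original ray with a larger norm.

Let $C=\{x:\operatorname{Im}x\le0\}$. For $0<m<1$ and $0<h<1-m^2$, put
$$F(x)=imx-ih(\operatorname{Im}x)^+ .$$
The two linear pieces of $F$ have norms $m$ and $\frac12(h+\sqrt{h^2+4m^2})$, both less than $1$. On $C$ the map $F$ is monotone, so (B3) holds, and $0\in\Omega$.

At $\hat x=1+h+im$, the two subproblems have the solutions
$$\hat y=\hat x-F(\hat x)=1+h+m^2,\qquad \hat z=\hat x-F(\hat y)=1+h-im(h+m^2),$$
because both points lie in $C$. The same formulas hold after multiplication by any positive number.

As $h\uparrow1-m^2$, we have $\hat x/\hat z\to e^{i\psi}$, where $\tan(\psi/2)=m/(2-m^2)$. Every $\psi\in(0,\pi/2)$ arises in this way.

Choose $c>0$ with $\sqrt{\Phi_\eta(c)}<\kappa\gamma c^a$, and put $\nu=(e^c-\eta)/(1-\eta)>1$. Then $\Phi_\eta(c)=(1-\eta)^2(\nu^2-1)$. Take $\psi$ slightly larger than $\arccos(1/\nu)$, and then take $h$ close to $1-m^2$. The number $q=1-\nu\hat x/\hat z$ is then close to $-i\sqrt{\nu^2-1}$ and satisfies
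$$\operatorname{Re}q>0,\qquad(1-\eta)|q|<\kappa\gamma c^a. \tag{13}$$

Define $x_{n_0}=\hat x$ and, for $n\ge n_0$,
$$x_{n+1}=(\eta_n+(1-\eta_n)\nu)x_n,\qquad z_n=(\hat z/\hat x)x_n,\qquad s_n=\log|z_n|.$$
Then $\{s_n\}$ is increasing and $s_{n+1}-s_n\to c$. Let $A$ be the piecewise linear function with $A(s_n)=(1-\eta_n)/\tau_n$, constant to the left of $s_{n_0}$. Put
$$G(x)=qA(\log|x|)\,x,\qquad G(0)=0 .$$

By (7), $A(s_n)\to\infty$ and $A(s_{n+1})/A(s_n)\to1$. For large $n_0$ we therefore have $A\operatorname{Re}q-|q||A'|\ge\beta$ away from the nodes. This quantity is a lower bound for the symmetric part of $DG$. Integration along segments shows that $G$ is $\beta$-strongly monotone. Since $A(s)\sim(1-\eta)\gamma^{-1}(s/c)^a$, (13) gives $\kappa(f)<\kappa$.

Finally,
$$\eta_nx_n+(1-\eta_n)z_n-\tau_nG(z_n)=\eta_nx_n+(1-\eta_n)(1-q)z_n=x_{n+1}.$$
Thus $\{x_n\}$ is generated by Algorithm 1, and $|x_n|\to\infty$.

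Step 3: Proof of (ii) for $a\le1/2$.

Now the rotation angle must tend to zero. We construct a repelling ray and find an orbit that approaches it by a shooting argument of Ważewski type.

Take $\kappa^*(\eta)<k<\min\{\kappa,1.1\kappa^*(\eta)\}$, and let $G$ be given by (11). Choose $c$ and then $M$ so that
$$\frac{k^2\gamma^2c^{2p}}{2(1-\eta)}>(1-a)c+b\gamma .$$
For $0<m<1$, put
$$Q(\zeta)=1+\zeta-\frac{(1+\zeta)^2}{1+m}+\frac{(1-\eta)\zeta^2}2 .$$
We have $Q(\zeta)\to1/2$ as $(m,\zeta)\to(1,0)$. So we can fix $m$ and $\zeta_0>0$ such that, for $|\zeta|\le\zeta_0$,
$$\frac{Q(\zeta)k^2\gamma^2c^{2p}}{1-\eta}>(1-a)c+b\gamma\quad\text{and}\quad Q(\zeta)\le0.6. \tag{14}$$

Let $0<\varepsilon<(1-m)/2$. Take a $2\pi$-periodic $m$-Lipschitz function $\chi$ with $|\chi|\le\varepsilon$ and $\chi(\varphi)=m\varphi$ for $|\varphi|\le\varepsilon$. Put $C=H$ and
$$F(x)=\varepsilon P_Bx-i\chi(\arg x)\,x,\qquad F(0)=0 .$$
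The Lipschitz constant of $F$ is at most $m+2\varepsilon<1$, and $\langle F(x),x\rangle>0$ for $x\ne0$. Hence $\Omega=\{0\}$ and (B3) holds.

For a point $x=e^{s+i\varphi}$ at time $n$, with $s>0$ and $|\varphi|<\pi$, define $\theta$, $u$ and $\zeta$ by
$$\theta=k\gamma n^{-a}s^p,\qquad u=m(1+m)\varphi=\frac{(1+\zeta)\theta}{1-\eta}.$$
Let $D_n$ be the set of points with
$$cn^{1-a}\le s\le n^{1-a/2}\quad\text{and}\quad|\zeta|\le\zeta_0 .$$
All estimates below are uniform on $D_n$ as $n\to\infty$.

On $D_n$ we have $\theta^2\ge k^2\gamma^2c^{2p}n^{-a}$. Also $\theta\to0$, because $p\le a$. In particular, $\tau_n=O(\theta^2)$, $\varphi=O(\theta)$ and $e^{-s}=O(\theta^3)$. The two subproblems give
$$y=x\{1+im\varphi+O(\theta^3)\},\qquad\arg y=(1+m)\varphi+O(\theta^3),$$
$$z=x-F(y)=x\Big\{1+iu-\frac{u^2}{1+m}+O(\theta^3)\Big\}.$$

Since $\tau_n\ell(z)=(1+o(1))\theta$, the next iterate $x'=\eta_nx+(1-\eta_n-b\tau_n-i\tau_n\ell(z))z$ satisfies
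$$\operatorname{Re}\frac{x'}x=1-b\tau_n+\theta u-\frac{(1-\eta)u^2}{1+m}+o(\theta^2),\qquad\operatorname{Im}\frac{x'}x=(\zeta+o(1))\theta .$$
Let $s'$, $\theta'$, $\zeta'$ be its coordinates at time $n+1$. Then $\theta'/\theta\to1$, and
$$s'-s=-b\tau_n+\frac{Q(\zeta)+o(1)}{1-\eta}\,\theta^2,\qquad\zeta'=\{1+(1-\eta)m(1+m)\}\zeta+o(1). \tag{15}$$

We check that the two bounds on $s$ persist. By (14) and (15), $s'-s\ge(1-a)cn^{-a}$ for large $n$. Hence $s'\ge c(n+1)^{1-a}$.

For the upper bound, note that $\theta^2\le k^2\gamma^2n^{2p(1-a/2)-2a}$. If $a<1/2$, this is $o(n^{-a/2})$. If $a=1/2$, then $\kappa^*(\eta)=\sqrt{1-\eta}/\gamma$, and so
$$s'-s\le(0.6\cdot1.1^2+o(1))n^{-1/4},\qquad\text{where }0.6\cdot1.1^2<3/4 .$$
In either case $s'\le(n+1)^{1-a/2}$ for large $n$.

Thus there is $n_0$ such that, for $n\ge n_0$, an orbit can leave the sets $D_n$ only through the coordinate $\zeta$. By (15), we may also assume that $\zeta=\zeta_0$ implies $\zeta'>\zeta_0$, and that $\zeta=-\zeta_0$ implies $\zeta'<-\zeta_0$.

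Start at time $n_0$ with $s=cn_0^{1-a}$, and use the initial value of $\zeta$ as a parameter in $I_{n_0}=[-\zeta_0,\zeta_0]$. Suppose that $I_n$ is a compact interval of parameters on which $x_n\in D_n$, and that the coordinate $\zeta$ of $x_n$ takes both values $\pm\zeta_0$ on $I_n$. The coordinate $\zeta$ of $x_{n+1}$ is continuous on $I_n$ and takes values above $\zeta_0$ and below $-\zeta_0$. So some compact subinterval $I_{n+1}$ has the same two properties at time $n+1$.

A parameter in $\bigcap_nI_n$ gives an orbit with $\log|x_n|\ge cn^{1-a}$ for all $n\ge n_0$. □

For $g=0$ and $C=H$, the iterates do not depend on $\{\eta_n\}$. They then converge whenever $\kappa(f)<\kappa^*(0)$. The decrease of the threshold from $\kappa^*(0)$ to $\kappa^*(\eta)$ is therefore caused by the lower level.

For $a<1/2$, the exponent $p<a$ reflects the rotational part of the upper level. The next result shows that without this part the critical exponent is always $a$.

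**Theorem 3.3** *Assume the basic conditions and (7), together with (B4) for Algorithm 1 or (B5) for Algorithm 2. Suppose that $\partial_2f(x,x)=\partial\phi(x)$ for a continuous convex function $\phi$, and that these subgradients are $O(\|x\|(\log\|x\|)^{p'})$ at infinity. If $0\le p'<a$, then $x_n\to x^*$. For every $p'>a$ this conclusion can fail, even for $H=\mathbb R$.*

*Proof* Let $p'<a$. Repeat Step 1 of the proof of Theorem 3.1 with $p'$ in place of $p$, with $\zeta=1/2$ and with a sufficiently large $k$. For large $n$,
$$\Delta_n\le\theta_n=O\big(n^{p'-a}(1+s_n/n)\big),\qquad\text{so}\qquad s_{n+1}\le s_n+\tfrac12(1+s_n/n).$$
Induction gives $s_n=O(n)$, and therefore $\theta_n\to0$.

Put $\ell_n=ks_n^{p'}$. There is a constant $K$ such that, for $0\le t\le R_n$, the subgradients of $\phi$ on $x^*+tB$ have norm at most $\ell_nt+K$. Take $y=x^*+w_n/(2\ell_n)$ and $t=\|y-x^*\|\le R_n$. Then
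$$(\ell_nt+K)t\ge\phi(y)-\phi(x^*)\ge\langle w_n,y-u_n\rangle-\|v\|R_n .$$
Hence
$$\langle w_n,u_n-x^*\rangle\ge\frac{\|w_n\|^2}{4\ell_n}-(K+\|v\|)R_n .$$
Adding (2), we get, with $K'=K+2\|v\|$,
$$2\langle w_n,u_n-x^*\rangle\ge\beta\|u_n-x^*\|^2+\frac{\|w_n\|^2}{4\ell_n}-K'R_n .$$

For large $n$ we have $4\tau_n\ell_n=4\theta_n\le1-\eta_n$. Expanding the norm in (4) then shows that $R_{n+1}\le R_n$ whenever $R_n\ge K'/\beta$. In all cases $R_{n+1}\le e^{\theta_n}R_n$. Thus $\{x_n\}$ is bounded, and Lemma 2.4 applies.

Now let $p'>a$. Take $C=H=\mathbb R$, $g=0$ and
$$f(x,y)=x\{\beta+(\log(e+|x|))^{p'}\}(y-x).$$
Choose $c>0$ with $\tau_n\ge c(n+1)^{-a}$ for all $n$, and $N\ge1$ with $cN^{p'-a}\ge4$. If $\log|x_n|\ge n+N$, then $|x_{n+1}|\ge3|x_n|$. Hence $|x_n|\to\infty$ whenever $|x_0|\ge e^N$. □

## 4 The Lipschitz-type condition outside the feasible set

In this section $f$ satisfies Condition A. The parameters of Algorithm 1 are arbitrary admissible ones, and (7) is not assumed.

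**Theorem 4.1** *Let $f$ satisfy Condition A, and let $g$ satisfy (B1)–(B3) and (B4$_\delta$) with $\delta(t)=o(t)$ as $t\to0$. Suppose that $C$ is bounded or that $\delta(t)=O(t^2)$ as $t\to\infty$. Then the sequence generated by Algorithm 1 converges strongly to $x^*$.*

*Proof* By Lemma 2.4, it suffices to prove boundedness. If $C$ is bounded, then so are $\{z_n\}$ and $\{w_n\}$. Since $\eta<1$, (4) shows that $\{r_n\}$ is bounded.

Otherwise, choose $K$ with $2\overline\lambda\delta(t)\le K(t+t^2)$ for all $t\ge0$, and put
$$V_n=r_n^2+K(d_n+d_n^2).$$
By (3) and (A4), $\|z_n-x^*\|^2\le V_n$ and $\|w_n\|\le\|v\|+L\sqrt{V_n}$. By (4),
$$d_{n+1}+d_{n+1}^2\le\eta_n(d_n+d_n^2)+\tau_n\|w_n\|+\frac{\tau_n^2\|w_n\|^2}{1-\eta_n}.$$
Combining this with (5), we find constants $K'$ and $K''$ such that, for large $n$,
$$\begin{aligned}V_{n+1}&\le(1-2\beta\tau_n)V_n+K'\tau_n(1+\sqrt{V_n})+K'\tau_n^2(1+V_n)\\&\le(1-\beta\tau_n)V_n+K''\tau_n .\end{aligned}$$
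Thus $\{V_n\}$ is bounded. □

The condition $\delta(t)=o(t)$ cannot be weakened. In the following example, the error outside $C$ displaces $y_n$ from the solution set. This produces a second-order drift along $\Omega$, towards points where the lower-level objective is flatter. A similar drift is known for sharpness-aware minimization [1].

**Theorem 4.2** *Let $L_1,L_2>0$, and let $\delta$ be continuous and nondecreasing with $\delta(0)=0$. Put $H=\mathbb R^2$, $C=\mathbb R\times(-\infty,0]$ and $f(x,y)=\langle x-(2,1),y-x\rangle$. There is a convex $C^1$ function $\phi$ on $H$ such that $g(x,y)=\langle\nabla\phi(x),y-x\rangle$ satisfies (B1)–(B3), (B4$_\delta$) and (B5), and Algorithm 1 has the following properties for every starting point.*

(i) *If $\liminf_{t\downarrow0}\delta(t)/t>0$, then $x_n\not\to x^*$ for every admissible choice of parameters.*

(ii) *If $\delta(t)/t\to\infty$ as $t\downarrow0$, then $\{x_n\}$ is unbounded for every admissible choice of parameters.*

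(iii) *If $\limsup_{t\downarrow0}\delta(t)/t>0$, then $x_n\not\to x^*$ for some admissible choice of parameters.*

*Proof* Write $x=(x^{(1)},x^{(2)})$. Put $l=\min\{L_1,L_2\}$, $\omega=\sqrt{2l\delta}$, and
$$F(x)=l\{P_Bx-(1,0)\}+\big(0,\omega((x^{(2)})^+)\big). \tag{16}$$
Both summands are gradients of convex $C^1$ functions, so $F=\nabla\phi$ with $\phi$ convex and $C^1$. This gives (B1)–(B3) and (B5).

For $x\in H$ and $y,z\in C$,
$$\begin{aligned}\langle F(x)-F(y),z-y\rangle&\le\{l\|x-y\|+\omega(d_C(x))\}\|y-z\|\\&\le\tfrac l2\|x-y\|^2+l\|y-z\|^2+\delta(d_C(x)).\end{aligned}$$
Thus (B4$_\delta$) holds. The zeros of $F$ in $C$ form the ray $[1,\infty)\times\{0\}$. By convexity this ray is $\Omega$, and so $x^*=(2,0)$.

Step 1: The iterates eventually stay outside $C$.

Put $h_n=x_n^{(2)}$. Since $y_n\in C$, the second component of $F(y_n)$ is nonpositive. Hence $\min\{h_n,0\}\le z_n^{(2)}\le0$. Moreover,
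$$h_{n+1}=\eta_nh_n+(1-\eta_n)z_n^{(2)}+\tau_n(1-z_n^{(2)}).$$
If $h_n\le0$, then $h_{n+1}\ge h_n+\tau_n$. If $h_n>0$, then $h_{n+1}=\eta_nh_n+\tau_n$. Since $\sum\tau_n=\infty$, the second case holds for all large $n$. Consequently $h_n\to0$, and $h_n\ge\tau_{n-1}$ for large $n$.

Step 2: The drift along $\Omega$.

Suppose that $\{x_n\}$ is bounded and that, for some $k>0$, $\delta(h_n)\ge kh_n$ for all large $n$. Then $h_n=o(\omega(h_n))$, and so, for large $n$,
$$y_n^{(2)}\le h_n-\underline\lambda\omega(h_n)\le-\tfrac12\underline\lambda\omega(h_n).$$
Choose $Y\ge1$ with $\|y_n\|\le Y$ for all $n$. Every $(s,t)\in B$ satisfies $1-s\ge t^2/2$. Therefore
$$z_n^{(1)}-x_n^{(1)}=\lambda_nl\{1-(P_By_n)^{(1)}\}\ge\frac{\underline\lambda l}{2Y^2}\big(y_n^{(2)}\big)^2. \tag{17}$$
It follows that there is $c>0$, independent of $k$, such that for large $n$
$$\begin{aligned}x_{n+1}^{(1)}-x_n^{(1)}&=(1-\eta_n-\tau_n)\big(z_n^{(1)}-x_n^{(1)}\big)-\tau_n\big(x_n^{(1)}-2\big)\\&\ge ck\tau_{n-1}-\tau_n\big(x_n^{(1)}-2\big).\end{aligned}$$
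Sum over $n$. Since $\sum\tau_n=\infty$ and $\{x_n\}$ is bounded, we conclude that
$$\limsup_{n\to\infty}x_n^{(1)}\ge2+ck. \tag{18}$$

Step 3: The three assertions.

In case (i), a bounded sequence satisfies (18) for some $k>0$, so it does not converge to $x^*$. In case (ii), a bounded sequence would satisfy (18) for every $k$, which is impossible.

In case (iii), choose $k>0$ and numbers $1>t_j\downarrow0$ with $\delta(t_j)\ge kt_j$. Take $\mu=1$ and $\eta_n=0$. Let $\{\alpha_n\}$ run through the numbers $t_j$, repeating each one $\lceil1/t_j\rceil$ times. Then $h_n=\alpha_{n-1}$ for large $n$, so Step 2 applies to any bounded sequence of iterates. □

**Corollary 4.3** *Let $\delta$ be continuous and nondecreasing, with $\delta(0)=0$ and $\delta(t)=O(t^2)$ at infinity. The following are equivalent.*

(a) *Algorithm 1 converges strongly to $x^*$ for all problems satisfying Condition A, (B1)–(B3), (B4$_\delta$) and (B5), all admissible parameters and all starting points.*

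(b) *$\delta(t)=o(t)$ as $t\to0$.*

## 5 Examples

**Example 5.1** Formula (8) gives the following values. The last two are rounded.

| $a$ | $\eta$ | $p$ | $\gamma\kappa^*(\eta)$ |
|---|---|---|---|
| $1/3$ | any | $1/4$ | $2\sqrt{1-\eta}\,(2\beta\gamma/3)^{1/4}$ |
| $1/2$ | any | $1/2$ | $\sqrt{1-\eta}$ |
| $1$ | $0$ | $1$ | $2.485$ |
| $1$ | $1/3$ | $1$ | $2.20$ |

The last row corresponds to the experiments in [18], where $\alpha_n=1/(n+4)$ and $\eta_n=(n+1)/(3(n+4))$. For those parameters $\gamma=\mu$, and the critical growth is about $2.20\,\mu^{-1}\|x\|\log\|x\|$.

**Example 5.2** Let $f$ satisfy Condition A, and let $g(x,y)=\langle F(x),y-x\rangle$ satisfy (B2) and (B3). Suppose that $F$ is $K$-Lipschitz on $C$ and that
$$\|F(x)-F(P_Cx)\|\le K'd_C(x)^\nu\quad\forall x\in H,$$
where $0<\nu\le1$. For every $\varepsilon>0$, Young's inequality gives (B4$_\delta$) with
$$L_1=\frac K2,\qquad L_2=\frac{K+\varepsilon}2,\qquad\delta(t)=\frac{K'^2t^{2\nu}}{2\varepsilon}.$$
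If $\nu>1/2$, Theorem 4.1 gives convergence throughout the range $\overline\lambda<1/K$.

On the other hand, (16) with $\omega(t)=t^\nu$ is $\nu$-Hölder on $\mathbb R^2$ and Lipschitz on $C$. For $\nu=1/2$ the iterates never converge to the solution. For $\nu<1/2$ they are always unbounded.

**Example 5.3** For general bifunctions the dividing line lies between continuous differentiability and Lipschitz continuity. We keep Condition A and (B1)–(B3), and assume (B4) only on $C$.

First let $H$ be finite-dimensional, $C$ compact, and $g$ of class $C^1$. Let $m$ be a bounded nondecreasing modulus of continuity of $\nabla_1g$ on $(C+B)\times C$. If $d_C(x)\le1$, replacing $x$ by $P_Cx$ changes $g(x,z)-g(x,y)$ by at most $d_C(x)\,m(\|y-z\|)$. Hence, for each $\varepsilon>0$, (B4$_\delta$) holds with the constants $L_1$ and $L_2+\varepsilon$, where for $t\le1$
$$\delta(t)\le\sup_{r\ge0}\{t\,m(r)-\varepsilon r^2\}=o(t).$$
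So Theorem 4.1 applies.

Local Lipschitz continuity of $g$ does not suffice in Theorem 4.1. Keep $C$, $f$ and $l$ from Theorem 4.2 and its proof. With $h=(x^{(2)})^+$, put
$$\Psi(x,y)=\max\big\{y^{(2)}+h,\ \min\{\sqrt h,1\}\,y^{(2)}+h,\ 0\big\}-2h,$$
$$g(x,y)=l\langle P_Bx-(1,0),y-x\rangle+\Psi(x,y).$$

The function $\Psi$ is convex in $y$, and it vanishes on the diagonal and on $C\times C$. It is globally Lipschitz, because for $0<h<1$ the middle term is active only when $-\sqrt h\le y^{(2)}\le0$.

It is also monotone. If $x\notin C$ and $y\in C$, then $\Psi(x,y)\le-h$ and $\Psi(y,x)=h$. If $x,y\notin C$, then $\Psi(x,y)=y^{(2)}-x^{(2)}$.

Thus $g$ is monotone and locally Lipschitz on $H\times H$. On $C\times C$ it agrees with the bifunction of Theorem 4.2, so Step 1 of that proof and (17) are unchanged. For $0<h_n<1$, the first subproblem gives
$$y_n^{(2)}\le\max\{-\sqrt{h_n},\ h_n-\underline\lambda\sqrt{h_n}\}.$$
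Hence $(y_n^{(2)})^2\ge c\tau_{n-1}$ for some $c>0$ and all large $n$. The summation leading to (18) shows that $x_n\not\to x^*$, for every starting point and all admissible parameters.

## 6 Conclusions

For steps satisfying (7), we have found the critical exponent and the critical constant for the growth of the upper-level subgradients in both algorithms of [18]. For Algorithm 1, we have shown that $o(d_C(x))$ is the exact size of the error that the Lipschitz-type inequality can tolerate near $C$.

The constant $\kappa^*(\eta)$ is sharp over the whole admissible class. For $\eta>0$ our examples take $\lambda$ close to its upper bound, and we have not determined the threshold for smaller $\lambda$. We have also not treated the borderline case $\kappa(f)=\kappa^*(\eta)$.

The counterexamples concern these two algorithms and do not exclude other methods. For instance, if $x_{n+1}$ is projected onto $C$ in Algorithm 1, then $d_n=0$ for $n\ge1$, and the proof of Theorem 4.1 needs (B4) only on $C$.
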